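# On Overlapping Subsystems and Block Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker products are a basic source of frames with optimal block coherence, but $\mathbb C^r$ has at most $\log_2 r$ commuting Kronecker factors. Chao, Reichardt, Sutherland and Vidick showed that polynomially many fit if they need only almost commute. We show that $\exp(r^c)$ fit, in every large dimension $r$, provided that a factor may have two consecutive sizes on complementary subspaces. This is optimal apart from the value of $c$. As a first consequence, the number of qubits needed to hold $m$ anticommuting pairs of unitaries, with different pairs almost commuting, is $\Theta(\log\log m)$. As a second, we construct unions of $\exp(n^c)$ orthonormal bases of $\mathbb C^n$ whose worst-case block coherence is arbitrarily close, in ratio, to the lower bound. Exact optimality allows only $O(n^2)$ blocks.

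## I. Introduction

In block compressed sensing, a signal is measured by a matrix
$$A=\begin{bmatrix}A_1&A_2&\cdots&A_m\end{bmatrix},\qquad A_i\in\mathbb C^{n\times r},\quad A_i^*A_i=I.$$
Many recovery guarantees depend on its *worst-case block coherence*
$$\mu(A):=\max_{i\ne j}\|A_i^*A_j\|,$$
where $\|\cdot\|$ is the spectral norm. Minimizing $\mu(A)$ amounts to packing subspaces in the spectral distance [3].

Calderbank, Thompson and Xie [1] proved that a union of two or more orthonormal bases has $\mu(A)\ge\sqrt{r/n}$, and that equality forces $m\le2(n^2-1)$. They attained the bound with about $(n/r)^2$ blocks using Kronecker products, and they asked how many subspaces an optimal packing can really contain. For exact optimality, further constructions and obstructions appear in [2], [4]–[7]. Random subspaces can be far more numerous, but they lose a constant factor: when $r/n\to\beta\le1/2$, their coherence tends to $2\sqrt{\beta(1-\beta)}$ [8].

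We approach the nearly optimal case by asking how much Kronecker structure a space can hold. Write $M_k$ for the complex $k\times k$ matrices and $[x,y]=xy-yx$. For $s\ge2$, put $\mathcal A_s=M_s\oplus M_{s+1}$. We define an *$s$-subsystem* of $\mathbb C^r$ to be a unital $*$-homomorphism $\Theta:\mathcal A_s\to M_r$. Equivalently,
$$\Theta(a\oplus b)=U\big((a\otimes I_k)\oplus(b\otimes I_l)\big)U^*,\qquad r=sk+(s+1)l,$$
for some unitary $U$. Allowing two sizes makes the notion available in every large dimension, including primes. The *overlap* of two subsystems is
$$\max\big\{\|[\Theta(x),\Theta'(y)]\|:\ \|x\|,\|y\|\le1\big\}.$$

The closest earlier work is that of Chao, Reichardt, Sutherland and Vidick [9]. They placed $m$ qubits with pairwise overlap $\epsilon$ in dimension $m^{O(1/\epsilon^2)}$, using nearly orthogonal vectors and a Clifford algebra.

This paper makes three contributions.

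1. We show that $m$ subsystems with pairwise overlap at most $\epsilon$ fit in every dimension $r\ge(\log m)^{C}$, where $C=C(s,\epsilon)$ (Theorem 2). Some power of $\log m$ is necessary (Theorem 1).
2. We deduce that $m$ exactly anticommuting pairs of unitaries, with different pairs commuting up to $\epsilon$, fit in every even dimension at least $(\log m)^C$ (Theorem 3). The pairs are reflections, as in [9], on all but an $\epsilon$ fraction of the space.
3. For $n=(s+1)^2r$, we construct unions of $\exp(n^c)$ orthonormal bases with $\mu(A)\le1/s+\epsilon$, against the lower bound $1/(s+1)$ (Theorem 4). Corresponding blocks are almost equi-isoclinic: all of their principal angles are nearly equal when $s$ is large.

Section II treats subsystems and anticommuting pairs, and Section III treats block coherence. One commutator estimate is deferred to the Appendix. Logarithms are to base 2, and constants implied by $O(\cdot)$ are absolute.

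### A. Applications

Overlapping qubits were introduced in [9] to study whether pairwise checks on a quantum device can certify that it has large dimension. They have since been discussed and used in models of black hole interiors [10], [11]. Theorem 3 shows that anticommutation within $m$ pairs of unitaries, together with commutation between pairs up to a fixed error, certifies only a dimension polylogarithmic in $m$. This holds even though the relations are satisfied on every state.

Unions of orthonormal bases with $\mu(A)=\sqrt{r/n}$ are known in quantum information as mutually unbiased measurements [7]. Theorem 4 gives very large families with nearly the same coherence.

### B. Almost commuting matrices: further background

Several of our ingredients have precedents. Using nearly orthogonal subspaces as short names is the idea of quantum fingerprinting [16]. Almost central sums of matrix algebras appear in the theory of approximate divisibility [12]. Absorbing the defect of a non-unital embedding by means of one further operator, as in (4) below, is a device from the study of the Jiang–Su algebra [13], [14]. We also use Voiculescu's almost commuting unitaries [15] and the algebra of teleportation [17]. The work here lies in constructing the embeddings and the absorbing operators for so many subsystems at once.

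## II. Overlapping subsystems

### A. Bounds

Subsystems with overlap zero define a unital representation of $\mathcal A_s^{\otimes m}$, so they require $r\ge s^m$. For positive overlap there is a volume bound.

**Theorem 1 (Dimension bound).** *Let $x_i,y_i\in M_r$, for $1\le i\le m$, be contractions with $\|[x_i,y_i]\|=2$ and $\|[x_i,y_j]\|\le1$ for $i\ne j$. Then $m\le5^{2r^2}$. In particular, this bound holds for $m$ subsystems with pairwise overlap at most $1$.*

*Proof.* For $i\neq j$ we have $2\|x_i-x_j\|\ge\|[x_i-x_j,y_j]\|\ge1$. The open balls of radius $1/4$ about the $x_i$ are therefore disjoint. They lie in a ball of radius $5/4$ in a space of real dimension $2r^2$, which gives the bound. For subsystems, take $x_i=\Theta_i(x)$ and $y_i=\Theta_i(y)$, where $x$ and $y$ consist of two distinct Pauli matrices, padded with zeros, in both summands. ∎

### B. Constructions

Our main result shows that a polylogarithmic dimension also suffices.

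**Theorem 2 (Subsystems in polylogarithmic dimension).** *Let $s\ge2$ and $0<\epsilon<1$. There is a constant $C\le(s/\epsilon)^{O(1)}$ with the following property. For every $m\ge4$ and every $r\ge(\log m)^C$, the space $\mathbb C^r$ has $s$-subsystems $\Theta_1,\dots,\Theta_m$ with pairwise overlap at most $\epsilon$. Moreover, $\operatorname{rank}\Theta_i(0\oplus I)\le\epsilon r$ for every $i$.*

The space will be a Kronecker product of a bounded number of *sites*, each of dimension proportional to $\log m$. Every index $i$ owns a small subspace of a site. Subsystem $i$ acts on the first site that lies in its subspace. Two indices almost never claim the same site, so their actions almost commute. The main difficulty is the part of the space where an index finds no site at all.

We begin with a standard estimate for random subspaces.

**Lemma 1 (Random subspaces).** *Let $0<\delta<1$, and let $\kappa\ge50s/\delta^2$ and $N\ge\log m$ be integers. There are isometries $B_1,\dots,B_m\in\mathbb C^{\kappa N\times sN}$ with $\|B_i^*B_j\|\le\delta$ for $i\ne j$.*

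*Proof.* Put $k=sN$, and choose the $B_i$ independently and uniformly. For fixed unit vectors $x,y\in\mathbb C^k$ and $i\ne j$,
$$\mathbb P\{|\langle B_ix,B_jy\rangle|>\delta/2\}=(1-\delta^2/4)^{\kappa N-1}<e^{-10k}.$$
The unit sphere of $\mathbb C^k$ has a $1/4$-net with at most $9^{2k}$ points. The norm of a matrix is at most twice the largest modulus of its form on pairs from this net. Since $m^29^{4k}\le e^{10k}$, a union bound completes the proof. ∎

Fix such isometries. A site is a copy of $\mathbb C^\kappa\otimes\mathbb C^N$. Complete $B_i$ to a unitary $U_i$ whose first $sN$ columns are $B_i$. Writing $E_{\alpha\beta}$ for the standard matrix units, set
$$e^i_{\alpha\beta}=U_i(E_{\alpha\beta}\otimes I_N)U_i^*\quad(1\le\alpha,\beta\le\kappa),\qquad \sigma_i(a)=B_i(a\otimes I_N)B_i^*\quad(a\in M_s).$$
Let $R_i=B_iB_i^*$ and $\bar R_i=I-R_i$. On $T$ sites, define
$$\pi_i^T(a)=\sum_{t=1}^T\bar R_i^{\otimes(t-1)}\otimes\sigma_i(a)\otimes I^{\otimes(T-t)}.\tag{1}$$
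The summands have orthogonal supports. Hence $\pi_i^T$ is a $*$-homomorphism, and $\pi_i^T(I)=I-\bar R_i^{\otimes T}$. The next lemma shows that errors do not accumulate over the sites.

**Lemma 2 (First occupied site).** *For $i\ne j$, contractions $a,b\in M_s$, and every $T\geq 0$,*
$$\|[\pi_i^T(a),\pi_j^T(b)]\|\le8\delta.$$

*Proof.* Let $G$ be the projection onto the sum of the ranges of $R_i$ and $R_j$, and put $\bar G=I-G$. The nonzero eigenvalues of $R_i+R_j$ are the eigenvalues of the Gram matrix of $[B_i\ B_j]$, so they lie in $[1-\delta,1+\delta]$. Thus
$$\|\bar R_i\bar R_jG\|=\|\bar R_i(G-R_i-R_j)\|\le\delta.\tag{2}$$

Let $K_T$ be the commutator in the statement, so that $K_0=0$. With $x=\pi_i^{T-1}(a)$ and $y=\pi_j^{T-1}(b)$, separating the first site gives
$$\begin{aligned}K_T={}&[\sigma_i(a),\sigma_j(b)]\otimes I+[\sigma_i(a),\bar R_j]\otimes y+[\bar R_i,\sigma_j(b)]\otimes x\\&+\bar R_i\bar R_j\otimes xy-\bar R_j\bar R_i\otimes yx.\end{aligned}$$
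Every term commutes with $G\otimes I$. On the range of $\bar G\otimes I$, the sum equals $I\otimes K_{T-1}$. On the range of $G\otimes I$, the first three terms have norm at most $2\delta$ each, and the last two have norm at most $\delta$ each by (2). Therefore $\|K_T\|\le\max\{\|K_{T-1}\|,8\delta\}$. ∎

The map (1) vanishes where no site is occupied by $i$. We next give $i$ an isometric way to occupy a site. It overwrites the label of the first site, and stores the old label in the position to which it moves that site.

Call a group of $\kappa$ sites a *cell*. On a cell, put
$$\rho_i=\pi_i^\kappa,\qquad q_i=\rho_i(I),\qquad p_i=I-q_i=\bar R_i^{\otimes\kappa}.$$
Let $\Sigma_\ell$ exchange sites $1$ and $\ell$, and define
$$v_i=\sum_{\ell=s+1}^{\kappa}\Sigma_\ell\big(e^i_{1\ell}\otimes\bar R_i^{\otimes(\kappa-1)}\big).\tag{3}$$

**Lemma 3 (Overwriting a site).** *We have $v_i^*v_i=p_i$ and $\rho_i(E_{11})v_i=v_i$, and hence $v_i=q_iv_ip_i$. For $i\ne j$,*
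$$\|q_jv_ip_j\|\le2\delta.$$

*Proof.* The $\ell$th summand of (3) is a partial isometry. Its initial projection is $e^i_{\ell\ell}\otimes\bar R_i^{\otimes(\kappa-1)}$, and these projections sum to $p_i$. Its final projection has $e^i_{11}$ at site $\ell$ and $\bar R_i$ elsewhere. The final projections are mutually orthogonal and lie under $\rho_i(E_{11})$. This proves the identities.

With $G$ as before, $\bar R_i\bar R_j$ is the identity on the range of $\bar G$ and has norm at most $\delta$ on the range of $G$. Hence $\|p_ip_j-\bar G^{\otimes\kappa}\|\le\delta$. Since $v_i=v_ip_i$, it suffices to prove that $\|q_jv_i\bar G^{\otimes\kappa}\|\le\delta$.

Let $\psi$ lie in the range of $\bar G^{\otimes\kappa}$, and write $v_i\psi=\sum_\ell\phi_\ell$ according to (3). Then $\sum_\ell\|\phi_\ell\|^2=\|\psi\|^2$. The vector $\phi_\ell$ is fixed by $R_i$ at site $\ell$ and by $\bar G$ at every other site. So $q_j\phi_\ell$ is obtained by applying $R_j$ at site $\ell$, and it has norm at most $\delta\|\phi_\ell\|$. It is fixed by $G$ at site $\ell$ and by $\bar G$ elsewhere, so the vectors $q_j\phi_\ell$ are orthogonal. The claim follows. ∎

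Thus $v_i$ almost never makes a cell occupied for $j$. It may still erase a site that $j$ is using. We make this harmless by choosing the cell in superposition. On $J$ cells, put $\Pi_i=\pi_i^{\kappa J}$ and $P_i=p_i^{\otimes J}$, and define
$$S_i=\frac1{\sqrt J}\sum_{t=1}^JV_{i,t},\qquad V_{i,t}=p_i^{\otimes(t-1)}\otimes v_i\otimes p_i^{\otimes(J-t)}.$$
The $V_{i,t}$ have orthogonal ranges, so Lemma 3 gives
$$S_i^*S_i=P_i=I-\Pi_i(I),\qquad \Pi_i(E_{11})S_i=S_i.\tag{4}$$

**Lemma 4 (Spreading over cells).** *Let $J\ge5$ and $\delta=J^{-2}$. Let $\mathcal G_i$ consist of $P_i$, $S_i$, $S_i^*$ and all $\Pi_i(a)$ with $\|a\|\le1$. If $i\ne j$, $x\in\mathcal G_i$ and $y\in\mathcal G_j$, then $\|[x,y]\|=O(J^{-1/2})$.*

The proof is in the Appendix.

*Proof of Theorem 2.* Take $\delta=J^{-2}$. Fix $i$ and omit it from the notation. Put
$$T_0=P,\qquad T_\alpha=\Pi(E_{\alpha1})S\quad(1\le\alpha\le s).$$
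By (4), these are partial isometries with initial projection $P$ and orthogonal ranges. So the operators $f_{\alpha\beta}=T_\alpha T_\beta^*$, for $0\le\alpha,\beta\le s$, are matrix units for $M_{s+1}$.

Also by (4), $\Pi(E_{11})-SS^*$ is a projection under $\Pi(E_{11})$ that annihilates $S$. Therefore
$$g_{\alpha\beta}=\Pi(E_{\alpha1})\big(\Pi(E_{11})-SS^*\big)\Pi(E_{1\beta})=\Pi(E_{\alpha\beta})-f_{\alpha\beta}\qquad(1\le\alpha,\beta\le s)$$
are matrix units for $M_s$, orthogonal to all the $f_{\alpha\beta}$. The diagonal units of the two systems sum to $\Pi(I)+P=I$. Hence
$$\Theta(a\oplus b)=\sum_{\alpha,\beta=1}^sa_{\alpha\beta}g_{\alpha\beta}+\sum_{\alpha,\beta=0}^sb_{\alpha\beta}f_{\alpha\beta}$$
is an $s$-subsystem.

For a contraction $x$, the matrix $\Theta_i(x)$ is a combination of $O(s^2)$ products of at most four members of $\mathcal G_i$, with coefficients of modulus at most $1$. By Lemma 4, the overlaps are $O(s^4J^{-1/2})$. The rank of $\Theta_i(0\oplus I)$ is $(s+1)\operatorname{rank}P_i$. As a fraction of the dimension, this is
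$$(s+1)(1-s/\kappa)^{\kappa J}\le(s+1)e^{-sJ}.$$
Both quantities are at most $\epsilon$ for some $J=O(s^8/\epsilon^2)$.

The construction has dimension $(\kappa N)^{\kappa J}$, for any integers $\kappa\ge50sJ^4$ and $N\ge\log m$. Take $\kappa$ and $N$ to be the least admissible powers of $2$, and then the least admissible powers of $3$. This gives coprime dimensions $r_2$ and $r_3$. Since $\log m\ge2$, we have $r_2r_3\le(\log m)^C$ with $C\le(s/\epsilon)^{O(1)}$. Every $r\ge r_2r_3$ is a nonnegative integer combination of $r_2$ and $r_3$. Direct sums preserve both the overlap bound and the rank bound, which completes the proof. ∎

### C. Anticommuting pairs

Write $\omega_k=e^{2\pi\mathrm i/k}$. On $\mathbb C^k$, with basis $e_0,\dots,e_{k-1}$ indexed modulo $k$, let $\mathsf X_ke_a=e_{a+1}$ and $\mathsf Z_ke_a=\omega_k^ae_a$. Then $\mathsf Z_k\mathsf X_k=\omega_k\mathsf X_k\mathsf Z_k$, so $\|[\mathsf X_k,\mathsf Z_k]\|\le2\pi/k$.

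A summand of odd size contains no anticommuting unitaries. The missing phase is small, however, and all the subsystems can borrow it from one shared register.

**Theorem 3 (Anticommuting pairs).** *Let $0<\epsilon<1$. There is a constant $C\le(2/\epsilon)^{O(1)}$ such that, for every $m\ge4$ and every even $n\ge(\log m)^C$, there are unitaries $X_1,Z_1,\dots,X_m,Z_m\in M_n$ with*
$$X_iZ_i=-Z_iX_i,\qquad\|[Y_i,Y_j]\|\le\epsilon\quad\text{for }i\ne j,\ Y_i\in\{X_i,Z_i\},\ Y_j\in\{X_j,Z_j\}.$$
*Each pair satisfies $X_i^2=Z_i^2=I$ on an invariant subspace of dimension at least $(1-\epsilon)n$.*

*Proof.* Let $h$ be the least odd integer with $h\ge2\pi/\epsilon$, and put $s=h-1$. Apply Theorem 2 with $\epsilon/8$ in place of $\epsilon$. On $\mathbb C^{2h}\otimes\mathbb C^r$, define
$$\begin{aligned}X_i&=I\otimes\Theta_i\big((\mathsf X_2\otimes I_{s/2})\oplus0\big)+\mathsf X_{2h}\otimes\Theta_i(0\oplus\mathsf X_h),\\ Z_i&=I\otimes\Theta_i\big((\mathsf Z_2\otimes I_{s/2})\oplus0\big)+\mathsf Z_{2h}\otimes\Theta_i(0\oplus\mathsf Z_h^{s/2}).\end{aligned}$$
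These matrices are unitary. On the first summand they are anticommuting reflections. On the second they anticommute because $\omega_{2h}\omega_h^{s/2}=-1$.

A commutator between different pairs expands into four terms of the form
$$[c\otimes x,c'\otimes y]=cc'\otimes[x,y]+[c,c']\otimes yx.$$
In at most one of them is $[c,c']\ne0$. The norm is therefore at most $4(\epsilon/8)+\pi/h\le\epsilon$.

This covers the dimensions $2hr$ for all admissible $r$. The same argument with $h+2$ covers the dimensions $2(h+2)r$. Since $h$ and $h+2$ are coprime, direct sums cover every even $n\ge(\log m)^C$, after enlarging $C$. ∎

Theorems 1 and 3 show that, for fixed $\epsilon\in(0,1)$, the least number of qubits carrying $m$ such pairs is $\Theta(\log\log m)$. The construction of [9] uses $\Theta(\log m)$ qubits, and exact commutation requires $m$.

## III. Worst-case block coherence

### A. Bounds

Recall from [1] that a union of orthonormal bases with $\mu(A)=\sqrt{r/n}$ has at most $2(n^2-1)$ blocks. Likewise, there are at most $n^2-r^2+1$ distinct *equi-isoclinic* subspaces, meaning that all singular values of all $A_i^*A_j$ with $i\ne j$ are equal [2], [4].

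If we ask only that $\mu(A)\le\mu_0$ for a fixed $\mu_0<1$, the first columns of the blocks are separated points of the unit sphere. Thus $m$ is at most exponential in $n$. We now show that nearly optimal frames reach a stretched exponential.

### B. Constructions

We first treat two subsystems that commute exactly. Put $h=s+1$ and $d=h^2$. Let $\mathcal W$ consist of the $d$ matrices $\mathsf X_h^\alpha\mathsf Z_h^\beta$ with $0\le\alpha,\beta<h$.

For $k\in\{s,h\}$, define an isometry $\iota_k:\mathbb C^k\otimes\mathbb C^k\to\mathbb C^h\otimes\mathbb C^h=\mathbb C^d$. We take $\iota_h=I$ and
$$\iota_s(e_a\otimes e_b)=\omega_s^{ab}\,\Phi_{a,b}\quad(0\le a,b<s),\qquad\Phi_{a,b}=\frac1{\sqrt h}\sum_{c=0}^{h-1}\omega_h^{bc}\,e_c\otimes e_{c+a}.$$
The vectors $\Phi_{a,b}$, with indices modulo $h$, are orthonormal. They satisfy
$$(\mathsf X_h^\alpha\mathsf Z_h^\beta\otimes I)\Phi_{a,b}=\omega_h^{-\alpha(b+\beta)}\Phi_{a-\alpha,b+\beta}.\tag{5}$$
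For $w\in\mathcal W$, let $Q_w^k\in M_d\otimes M_k$ be the projection onto the span of the orthonormal vectors
$$\psi^k_{w,b}=\frac1{\sqrt k}\sum_{a=0}^{k-1}\big((w\otimes I)\iota_k(e_a\otimes e_b)\big)\otimes e_a\qquad(0\le b<k).$$
For $k=h$ this is the Bell measurement. The case $k=s$ is designed to match it.

**Lemma 5 (Two commuting subsystems).** *For $k\in\{s,h\}$ we have $\sum_{w}Q_w^k=I$. Now let $k,l\in\{s,h\}$ and $w,w'\in\mathcal W$. On $\mathbb C^d\otimes\mathbb C^k\otimes\mathbb C^l$, let $Q$ be $Q_w^k$ acting on the first two factors, and let $Q'$ be $Q^l_{w'}$ acting on the first and third. Then*
$$QQ'Q\preceq s^{-2}Q,\qquad\text{and}\qquad QQ'Q\succeq h^{-2}Q\quad\text{if }w=w'.\tag{6}$$

*Proof.* Write $u=w^*w'$, which is a unimodular multiple of some $\mathsf X_h^\alpha\mathsf Z_h^\beta$. Put $H=\iota_k^*(u\otimes I)\iota_l$.

For the first claim, take $l=k$ and $w\ne w'$. Then
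$$\langle\psi^k_{w,b},\psi^k_{w',b'}\rangle=\frac1k\sum_aH_{(a,b),(a,b')}.$$
For $k=h$ this vanishes because $\operatorname{tr}u=0$. For $k=s$, by (5), a summand can be nonzero only if $\alpha=0$ and $b\equiv b'+\beta\pmod h$. In that case $b\ne b'$, and the sum is a multiple of $\sum_{a=0}^{s-1}\omega_s^{a(b'-b)}=0$. So the $dk$ vectors $\psi^k_{w,b}$ form an orthonormal basis.

For the second claim, the ranges of $Q$ and $Q'$ both have dimension $kl$. They have orthonormal bases obtained by tensoring $\psi^k_{w,b}$ with $e_{a'}\in\mathbb C^l$, and $\psi^l_{w',b'}$ with $e_a\in\mathbb C^k$. The cross-Gram matrix of these bases is
$$W_{(b,a'),(a,b')}=(kl)^{-1/2}H_{(a,b),(a',b')}.$$
We must show that its singular values are at most $1/s$, and that they are at least $1/h$ when $u=I$.

- Suppose $k=l=h$. Then $H=u\otimes I$, so $hW$ is unitary.
- Suppose $k=l=s$. By (5), an entry is nonzero exactly when $a\equiv a'-\alpha$ and $b\equiv b'+\beta\pmod h$, and it then has modulus $1/s$. Each row and column of $W$ has at most one such entry. When $u=I$, each has exactly one.
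- Suppose $k=h$ and $l=s$. The matrix $u$ acts only on the column index $a$, so we may take $u=I$. The nonzero entries are then $\omega_s^{a'b'}\omega_h^{ab'}/(h\sqrt s)$, at the positions where $b\equiv a+a'\pmod h$. After reordering, $W$ is block diagonal with one block for each $a$. Each block is $1/h$ times the unitary Fourier matrix of size $s$, with phases on its columns. So $hW$ is unitary.

The case $k=s$, $l=h$ is the adjoint of the last one. ∎

**Theorem 4 (Nearly optimal unions of orthonormal bases).** *Let $s\ge2$ and $0<\epsilon<1$. There is a constant $C\le(s/\epsilon)^{O(1)}$ with the following property. Let $L\ge4$, $r\ge(\log L)^C$ and $n=(s+1)^2r$. Then there is a union $A$ of $L$ orthonormal bases of $\mathbb C^n$, each divided into blocks of $r$ columns, with*
$$\sqrt{\frac rn}=\frac1{s+1}\le\mu(A)\le\frac1s+\epsilon.$$
*If two blocks $A_i$ and $A_j$ occupy the same position in different bases, then every singular value of $A_i^*A_j$ is at least $\frac1{s+1}-\epsilon$.*

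*Proof.* Take $L$ subsystems from Theorem 2, with an overlap $\eta$ to be chosen. Put $Q_w=Q_w^s\oplus Q_w^h\in M_d\otimes\mathcal A_s$ and
$$Q_{i,w}=(\mathrm{id}\otimes\Theta_i)(Q_w)\in M_n.$$
For each $i$, these $d$ projections sum to $I$. Each has rank $r$, because $Q_w^k$ has rank $k$. Choosing orthonormal bases of their ranges gives $A$.

Fix $i\ne j$, and define a linear map on $M_d\otimes\mathcal A_s\otimes\mathcal A_s$ by
$$\Lambda(c\otimes a\otimes b)=c\otimes\Theta_i(a)\Theta_j(b).$$
Expanding in matrix units shows that, for all contractions $x$ and $y$,
$$\|\Lambda(x^*y)-\Lambda(x)^*\Lambda(y)\|\le s^{O(1)}\eta.\tag{7}$$
In particular, $\Lambda$ sends every positive contraction to within $s^{O(1)}\eta$ of a positive matrix.

The inequalities (6) hold in all four summands of $M_d\otimes\mathcal A_s\otimes\mathcal A_s$. Apply $\Lambda$ to them and use (7) to expand the products. For a suitable $\eta=\epsilon^2/s^{O(1)}$, we obtain
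$$Q_{i,w}Q_{j,w'}Q_{i,w}\preceq s^{-2}Q_{i,w}+\epsilon^2I,\qquad Q_{i,w}Q_{j,w}Q_{i,w}\succeq h^{-2}Q_{i,w}-\epsilon^2I.$$
On the range of $Q_{i,w}$, the eigenvalues of the left-hand sides are the squared singular values in question. This gives the upper bound on $\mu(A)$ and the last assertion. The lower bound on $\mu(A)$ is that of [1]. ∎

The frames in Theorem 4 are exactly tight and have at least $\lfloor2^{r^{1/C}}\rfloor$ bases. Taking $s$ large and $\epsilon$ small makes the ratio of $\mu(A)$ to its lower bound as close to $1$ as we wish. Selecting the first block of each basis then gives subspaces whose principal cosines are all equal up to a factor close to $1$. Thus neither quadratic bound of Section III-A survives a small relative error. Table I compares the coherence with that of random subspaces.

**Table I.** Limiting worst-case block coherence for large $r$, with $\epsilon\to0$ in Theorem 4.

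| $n/r$ | Lower bound | Theorem 4 | Random subspaces |
|---|---|---|---|
| 9 | 0.333 | 0.500 | 0.629 |
| 25 | 0.200 | 0.250 | 0.392 |
| 100 | 0.100 | 0.111 | 0.199 |
| 900 | 0.0333 | 0.0345 | 0.0666 |

## IV. Conclusion

We have shown that the dimension needed for $m$ almost commuting subsystems lies between two powers of $\log m$. The construction turns random subspaces of small block coherence into approximate Kronecker factors. These in turn give very large unions of orthonormal bases whose coherence is nearly half that of random subspaces.

Three questions are left open. Our exponents $C$ are large, and we do not know their true dependence on $\epsilon$. We do not know whether the factor $(s+1)/s$ in Theorem 4 can be removed for fixed $s$. Finally, the pairs in Theorem 3 fail to be reflections on a small subspace. We have not decided whether polylogarithmic dimension is possible when they must be reflections everywhere, as in [9].

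## Appendix: Proof of Lemma 4

Here $O(\eta)$ may denote a matrix of norm $O(\eta)$. Commutators that involve neither $S_i$ nor $S_j$ are covered by Lemma 2, since $P_i=I-\Pi_i(I)$. By symmetry and by taking adjoints, two estimates remain.

**Step 1: the commutator $[S_i,\Pi_j(b)]$.** Let $b$ be a contraction, and put $c=[v_i,\rho_j(b)]$. Since $p_iv_i=0$ and $\rho_j(b)p_j=0$, Lemmas 2 and 3 give
$$p_ic=-[p_i,\rho_j(b)]v_i=O(\delta),\qquad cp_j=-\rho_j(b)q_jv_ip_j=O(\delta).$$
Hence
$$c=q_icq_j+O(\delta).\tag{8}$$

Fix $t$, and split the cells into those before $t$, cell $t$, and those after $t$. Write $D_i=p_i^{\otimes(t-1)}$ and $D_i'=p_i^{\otimes(J-t)}$. Then $V_{i,t}=D_i\otimes v_i\otimes D_i'$ and
$$\Pi_j(b)=y\otimes I\otimes I+D_j\otimes\rho_j(b)\otimes I+D_j\otimes p_j\otimes y',$$
where $y=\pi_j^{\kappa(t-1)}(b)$ and $y'=\pi_j^{\kappa(J-t)}(b)$. By Lemma 2, the commutators $[D_i,y]$, $[D_i,D_j]$ and $[D_i',y']$ are all $O(\delta)$. Consequently
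$$[V_{i,t},\Pi_j(b)]=D_iD_j\otimes\Big([v_i,\rho_j(b)]\otimes D_i'-[v_i,\rho_j(I)]\otimes D_i'y'\Big)+O(\delta).$$
Put $F_{i,t}=D_i\otimes q_i\otimes I$. By (8), applied to $b$ and to $I$, the right-hand side equals $F_{i,t}K_tF_{j,t}+O(\delta)$ for some $K_t$ with $\|K_t\|\le4$.

As $t$ varies, the projections $F_{i,t}$ are mutually orthogonal, and so are the $F_{j,t}$. Therefore $\|\sum_tF_{i,t}K_tF_{j,t}\|\le4$, and
$$\|[S_i,\Pi_j(b)]\|\le J^{-1/2}\big(4+O(J\delta)\big)=O(J^{-1/2}).$$

**Step 2: the commutators $[S_i,S_j]$ and $[S_i,S_j^*]$.** We first make the relations on a cell exact for this pair of indices. The Hermitian matrix $p_ip_jp_i+q_ip_jq_i$ commutes with $p_i$, and by Lemma 2 it is within $8\delta<1/2$ of $p_j$. Rounding its eigenvalues gives a projection $\tilde p_j$ that commutes with $p_i$ and is within $16\delta$ of $p_j$.

Replace $p_j$ and $q_j$ by $\tilde p_j$ and $I-\tilde p_j$. With these new projections, replace $v_j$ by $q_jv_jp_j$. Then subtract $q_jv_ip_j$ from $v_i$, and subtract $q_iv_jp_i$ from $v_j$. By Lemma 3, each change is $O(\delta)$. So $S_i$ and $S_j$ change by $O(J^{3/2}\delta)=O(J^{-1/2})$.

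We may thus assume that $\|v_i\|,\|v_j\|\le2$ and
$$[p_i,p_j]=0,\qquad v_i=q_iv_ip_i,\qquad v_j=q_jv_jp_j,\qquad q_jv_ip_j=q_iv_jp_i=0.\tag{9}$$
Split $v_i=v_i'+v_i''$, where
$$v_i'=p_jv_ip_j+q_jv_iq_j,\qquad v_i''=p_jv_iq_j.$$
This splits $V_{i,t}=V_{i,t}'+V_{i,t}''$ and $S_i=S_i'+S_i''$. Do the same with $i$ and $j$ exchanged. In each of these sums over $t$, the terms have orthogonal ranges, so the resulting operators have norm at most $2$.

Let $q_j^{(t)}$ denote $q_j$ acting on cell $t$. The operator $N_j=\sum_tq_j^{(t)}$ counts the cells occupied by $j$. If $\psi$ lies in the spectral subspace $N_j\le2$, then
$$\|S_i''\psi\|^2\le\frac4J\sum_t\|q_j^{(t)}\psi\|^2\le\frac8J\|\psi\|^2.\tag{10}$$
Moreover, $S_i''$ lowers $N_j$ by exactly one.

Let $Y$ be $S_j$, $S_j'$, or the adjoint of either. Then $Y$ is supported, on both sides, on the subspace $N_j\le1$. By (10), both $S_i''Y$ and $YS_i''$ are $O(J^{-1/2})$. The same holds with $i$ and $j$ exchanged. Writing $x^\#$ for either $x$ or $x^*$, we conclude that
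$$[S_i,S_j^\#]=[S_i',(S_j')^\#]+O(J^{-1/2}).$$

Finally, $v_i'$ commutes with $p_j$, and $v_j'$ commutes with $p_i$. So $V_{i,t}'$ commutes with $(V_{j,u}')^\#$ whenever $t\ne u$, and
$$[S_i',(S_j')^\#]=\frac1J\sum_{t=1}^J(p_ip_j)^{\otimes(t-1)}\otimes[v_i',(v_j')^\#]\otimes(p_ip_j)^{\otimes(J-t)}.$$
The middle factor has norm at most $8$. Its range lies under $q_i$, because $v_i'=q_iv_i'$ and $(v_j')^\#$ commutes with $q_i$. The $J$ summands therefore have orthogonal ranges, and the norm is at most $8J^{-1/2}$. ∎

## References

[1] R. Calderbank, A. Thompson and Y. Xie, "On block coherence of frames," arXiv:1307.7544.

[2] P. W. H. Lemmens and J. J. Seidel, "Equi-isoclinic subspaces of Euclidean spaces," *Indag. Math.* 35, 1973.

[3] I. S. Dhillon, R. W. Heath Jr., T. Strohmer and J. A. Tropp, "Constructing packings in Grassmannian manifolds via alternating projection," arXiv:0709.0535.

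[4] M. Fickus, E. Gomez-Leos and J. W. Iverson, "Radon–Hurwitz Grassmannian codes," arXiv:2404.06417.

[5] M. Fickus, J. W. Iverson, J. Jasper and D. G. Mixon, "Totally symmetric Grassmannian codes," arXiv:2406.19542.

[6] J. W. Iverson and K. R. O, "Dimension-counting bounds for equi-isoclinic subspaces," arXiv:2511.20642.

[7] M. Farkas, J. Kaniewski and A. Nayak, "Mutually unbiased measurements, Hadamard matrices, and superdense coding," *IEEE Trans. Inf. Theory* 69, 2023.

[8] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Related Fields* 133, 2005.

[9] R. Chao, B. W. Reichardt, C. Sutherland and T. Vidick, "Overlapping qubits," arXiv:1701.01062.

[10] C. Akers, N. Engelhardt, D. Harlow, G. Penington and S. Vardhan, "The black hole interior from non-isometric codes and complexity," arXiv:2207.06536.

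[11] C. Cao, G. Cheng, A. Jahn and T. Koutsikos, "Approximate locality, black hole complementarity and overlapping qubits," arXiv:2608.10085.

[12] B. Blackadar, A. Kumjian and M. Rørdam, "Approximately central matrix units and the structure of noncommutative tori," *K-Theory* 6, 1992.

[13] M. Rørdam and W. Winter, "The Jiang–Su algebra revisited," *J. Reine Angew. Math.* 642, 2010.

[14] H. Matui and Y. Sato, "Strict comparison and $\mathcal Z$-absorption of nuclear C\*-algebras," *Acta Math.* 209, 2012.

[15] D. Voiculescu, "Asymptotically commuting finite rank unitary operators without commuting approximants," *Acta Sci. Math. (Szeged)* 45, 1983.

[16] H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, "Quantum fingerprinting," *Phys. Rev. Lett.* 87, 2001.

[17] C. H. Bennett, G. Brassard, C. Crépeau, R. Jozsa, A. Peres and W. K. Wootters, "Teleporting an unknown quantum state via dual classical and Einstein–Podolsky–Rosen channels," *Phys. Rev. Lett.* 70, 1993.
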